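\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\cqd}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newtheorem{teor}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\title{Non-parametric estimation of two-regime NAR processes with Markov switching: minimax rates and a computational gap under the tensor PCA conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a scalar non-linear autoregression with standard Gaussian noise and two equally likely hidden regimes. The regime is a known function of an ergodic finite Markov chain with known law, which covers Markov switching of any finite order. The two regression functions are $\beta$-H\"older with $\beta\ge1$, are supported in $[-1,1]$, and may intersect. Let $k<\infty$ be the least number of times at which the regimes fail to be independent. In $L^2$, up to label swapping, no estimator converges uniformly faster than $n^{-\beta/(2k\beta+1)}$. If $k\ge3$ and the tensor PCA conjecture holds, no polynomial-time estimator improves on the strictly smaller exponent $\beta/(2k\beta+k/2)$. For low-degree statistics we prove a barrier at the same threshold without any conjecture. Both rates are attained when the $k$ dependent times can be chosen pairwise non-adjacent, and we construct such a switching law for every $k\geq2$. A transition matrix of full rank forces $k=2$, and then there is no gap.
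\end{abstract}

\section{Introduction}

\subsection{Overview of the literature}

In a Markov switching non-linear autoregressive (MS-NAR) process, a hidden chain decides at each step which regression function is applied to the last observation. The parametric theory can be found in \cite{DMR}. Ferm\'in, R\'ios and Rodr\'iguez \cite{FRR1,FRR2} estimate the functions non-parametrically, with a Robbins-Monro algorithm that restores the hidden states and updates a kernel estimator. In \cite{FRR2} they give a central limit theorem at the usual kernel rate when the chain is observed. When it is hidden, their limit theorem concerns the number of iterations for a fixed sample, so it gives no rate in the sample size. Their identifiability conditions require a transition matrix of full rank (I1) and functions that differ almost everywhere (I2). They also report that the algorithm has trouble where the functions intersect. We ask how well any algorithm can deal with these intersections.

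Statistical limits are known for some neighbouring models. Abraham, Gassiat and Naulet \cite{AGN} find minimax rates for two-state non-parametric hidden Markov models (HMMs) close to independence. Aragam and Yang \cite{AY} prove uniform consistency for mixtures of regressions whose curves may cross.

Computational limits are known for discrete HMMs of growing size. Mossel and Roch \cite{MR} observe that singular HMMs with many states are as hard to learn as noisy parities. The closest earlier result is that of Sharan, Kakade, Liang and Valiant \cite{SKLV}. Under a conjecture on random constraint satisfaction, they construct HMMs over a large alphabet for which efficient prediction needs far more data than unrestricted prediction. We take from these two works the idea of a hidden chain that imposes a parity constraint. In non-parametric estimation, low-degree evidence for a gap in the rate has been given for graphons by Luo and Gao \cite{LG}.

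Our hardness assumption concerns the spiked tensor model of Montanari and Richard \cite{MRi}. Evidence for it is given in \cite{HSS,KWB}, a recent account is in \cite{DS}, and reductions involving it are developed in \cite{BB,BH}.

\subsection{Contributions}

We consider two equally likely regimes driven by a known finite chain, Gaussian noise, and $\beta$-H\"older regression functions supported in $[-1,1]$, with $\beta\ge1$. The difficulty is governed by one integer, the least number $k$ of times at which the regimes are dependent. We prove the following for the $L^2$ risk.

\begin{enumerate}
\item The minimax risk is at least of order $n^{-\beta/(2k\beta+1)}$.
\item For $k\ge3$, under the tensor PCA conjecture, no polynomial-time estimator has risk $O(n^{-\alpha})$ with $\alpha>\beta/(2k\beta+k/2)$. Unconditionally, low-degree statistics cannot match the labels across intersection points beyond the same threshold.
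\item If the $k$ dependent times can be chosen pairwise non-adjacent, both exponents are attained, the second in polynomial time, with no logarithmic loss. For each $k$ this holds for an explicit Markov switching of order $2k+2$.
\end{enumerate}

In contrast with \cite{MR,SKLV}, the chain, the noise, the function class and the dimension (one) are all fixed, and only $n$ grows. The reduction applies to every chain with $3\le k<\infty$, rather than to one built for the purpose. We know of no earlier gap between the minimax rate and the polynomial-time rate for a hidden Markov or Markov switching model of fixed size.

In the family used for the lower bounds, the unordered pair of regression values is known exactly at every point. The only unknown is which curve continues which at each intersection. Solving this problem is as hard as recovering a spike in a random tensor.

Section 2 describes the model. Section 3 states the theorems and the lemmas behind them. Section 4 gives the example and discusses the assumptions. All proofs are in Section 5.

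\section{Preliminary}

Let $X=\{X_t\}_{t\ge0}$ be a Markov chain on $\{1,\dots,m\}$ with transition matrix $A$. Let $f:\{1,\dots,m\}\to\{+1,-1\}$ and put $S_t=f(X_t)$. We observe $Y_{0:n}=(Y_0,\dots,Y_n)$, where
\begin{equation}\label{model}
Y_t=r_{S_t}(Y_{t-1})+e_t,\qquad t\ge1 .
\end{equation}
This is the MS-NAR model of \cite{FRR2} in which state $i$ uses the function $r_{f(i)}$. Ordinary two-state switching is the case $m=2$. Switching of order $q$ is obtained with $X_t=(S_{t-q+1},\dots,S_t)$. The pair $(A,f)$ is fixed and known, and $r=(r_+,r_-)$ is unknown.

\subsection{Ergodicity}

\begin{enumerate}
\item[\bf A1] The chain $X$ is irreducible, aperiodic and stationary, with invariant law $\mu$. The variables $Y_0,e_1,e_2,\dots$ are independent of each other and of $X$, and have the standard Gaussian density $\Phi$.
\end{enumerate}

We treat $\mu$ as a row vector and $f$ as a column vector. We write $F=\operatorname{diag}(f)$, and $\one$ for the column of ones. Under A1, in the maximum row sum norm,
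\begin{equation}\label{mix}
\|A^j-\one\mu\|\le Ce^{-cj},\qquad \Lambda:=\sum_{j\ge1}\|A^j-\one\mu\|<\infty .
\end{equation}

\subsection{The dependence index}

For a sequence $(x_t)$ and a finite set $T$ of times, write $x_T=\prod_{t\in T}x_t$. The \emph{dependence index} is
\[
k=\inf\{|T|:\ T\ne\emptyset,\ \E S_T\neq0\}.
\]
Thus the regimes at any $k-1$ distinct times are independent fair signs.

\begin{enumerate}
\item[\bf A2] $2\le k<\infty$. That is, the regimes are equally likely and $\{S_t\}$ is not i.i.d.
\item[\bf A3] Some $T$ with $|T|=k$ and $\E S_T\ne0$ contains no two consecutive integers.
\end{enumerate}

Condition A3 is used only for the upper bounds.

\begin{rem}\label{fullrank}
If $\E S_0=0$ and $A$ has full rank, then $k=2$ and A3 holds. Indeed, $A^{-2}$ is a polynomial in $A$ by the Cayley-Hamilton theorem, so the identity is a linear combination of the powers $A^j$, $j\ge2$. Since $\mu Ff=1$, we get $\E S_0S_j=\mu FA^jf\ne0$ for some $j\ge2$.
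\end{rem}

\section{Main results}

\subsection{Assumptions on the estimators}

Fix $\beta\ge1$ and $L>0$. Let $\mathcal H$ be the set of pairs $(r_+,r_-)$ of functions that vanish outside $[-1,1]$ and have $\beta$-H\"older norm at most $L$; this norm includes the supremum norm. The loss and the risk are
\[
d(\hat r,r)=\min_{\sigma=\pm}\big(\|\hat r_+-r_{\sigma}\|+\|\hat r_--r_{-\sigma}\|\big),\qquad
\mathcal R_n(\hat r)=\sup_{r\in\mathcal H}\E_r\, d(\hat r,r),
\]
with the norm of $L^2[-1,1]$. The constants $c,C>0$ depend only on $A,f,\beta,L$ and may change from line to line. All bounds are for $n$ large enough.

Estimators may be randomized. An estimator is \emph{polynomial-time} if it can be computed, and then evaluated at any given point, in time polynomial in $n$. As is customary for Gaussian problems, we work with real numbers. Arithmetic, standard functions and uniform or Gaussian sampling have unit cost, and a symmetric matrix can be diagonalized in polynomial time.

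For an integer $K\ge3$, we use the following form of the tensor PCA conjecture.

\begin{enumerate}
\item[\bf H($K$)] Let $\eps$ be uniform on $\{\pm1\}^N$, and let $\mathcal W\in(\mathbb R^N)^{\otimes K}$ be an independent tensor with i.i.d.\ $\mathcal N(0,1)$ entries. For every $\gamma>0$, no randomized polynomial-time algorithm, given
\[
\mathcal Z=N^{-K/4-\gamma}\,\eps^{\otimes K}+\mathcal W,
\]
returns $\hat\eps\in\{\pm1\}^N$ with $\PP(|\langle\hat\eps,\eps\rangle|\ge N/2)\ge1/3$ for all large $N$.
\end{enumerate}

\subsection{Optimal rate: unrestricted estimators}

\begin{teor}\label{minimax}
Assume A1-A2.
\begin{itemize}
\item[i)] Every estimator satisfies $\mathcal R_n(\hat r)\ge c\,n^{-\beta/(2k\beta+1)}$.
\item[ii)] If A3 holds, some estimator satisfies $\mathcal R_n(\hat r)\le C\,n^{-\beta/(2k\beta+1)}$.
\end{itemize}
\end{teor}

All our lower bounds use one family. Let $\phi(z)=\exp(-1/(z(1-z)))$ on $(0,1)$ and $\phi=0$ elsewhere. For $\eps\in\{\pm1\}^N$ put
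\begin{equation}\label{family}
r^\eps_\pm(y)=\pm\,\delta\sum_{a=1}^N\eps_a\,\phi(N|y|-a+1),\qquad \delta=c_0N^{-\beta}.
\end{equation}
Here $c_0=c_0(\beta,L)\in(0,1]$ is small enough that $r^\eps\in\mathcal H$. Let $\PP_\eps$ be the corresponding law. The function $\bar r=|r^\eps_+|$ is even and does not depend on $\eps$. Define
\[
R_t=|Y_t|,\qquad B_t=\sgn Y_t,\qquad \tau_t=\tanh\big(\bar r(R_{t-1})R_t\big)\le\delta R_t .
\]
Let $J_t=\lceil NR_{t-1}\rceil$ if $R_{t-1}\le1$, and $J_t=0$ otherwise. We set $\eps_0=1$. Note that $\tau_t=0$ when $J_t=0$.

The first lemma separates the autoregressive feedback from the information on $\eps$.

\begin{lema}\label{channel}
Under A1 and $\PP_\eps$, the sequence $R=R_{0:n}$ is a Markov chain independent of $X$, and its law does not depend on $\eps$. Its initial and transition densities at $z$ are at most $Ce^{-z^2/4}$. Given $(R,X)$, the signs $B_t$ are independent, $B_0$ is fair, and $B_t$ has mean $\tau_t\eps_{J_t}S_t$ for $t\geq1$.
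\end{lema}

By Bayes' formula, it follows that
\begin{equation}\label{predict}
\E_\eps(B_t\mid R,B_{0:t-1})=\tau_t\eps_{J_t}\,b_t(x),\qquad x_s=\tau_s\eps_{J_s}B_s,
\end{equation}
where, for deterministic $x\in(-1,1)^{t-1}$,
\begin{equation}\label{defb}
b_t(x)=\frac{\E\big(S_t\prod_{1\le s<t}(1+x_sS_s)\big)}{\E\prod_{1\le s<t}(1+x_sS_s)} .
\end{equation}
The next lemma expands this prediction filter, uniformly in time.

\begin{lema}\label{filter}
Assume A1-A2. There is $\eta\in(0,1)$, depending only on $A$, such that for all $t$ and $\|x\|_\infty\le\eta$,
\[
b_t(x)=\sum_\nu b_{t,\nu}x^\nu,\qquad \sum_\nu|b_{t,\nu}|\eta^{|\nu|}\le1,
\]
where $\nu$ runs over multi-indices. Up to degree $2k-2$, this series agrees with $\sum_{T}\E(S_T)\,x_{T\setminus\{t\}}$, the sum being over the sets $T\subset\{1,\dots,t\}$ that contain $t$. In particular it has no term of degree less than $k-1$.
\end{lema}

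\begin{lema}\label{decode}
From any estimator $\hat r$, evaluated at $N$ random points, one obtains $\hat\eps\in\{\pm1\}^N$ such that, for every $\eps$,
\[
\E_\eps\big(1-|\langle\hat\eps,\eps\rangle|/N\big)\le C\,\mathcal R_n(\hat r)/\delta .
\]
\end{lema}

For the upper bounds we extract a rank-one tensor from the data. Let
\[
\psi(y)=\sgn(y)\ind\{|y|>1\},\qquad \Psi(x)=\E\psi(x+e_1).
\]
The function $\Psi$ is smooth, with $\Psi'(x)=\Phi(x-1)+\Phi(x+1)>0$. Let $V\subset L^2[-1,1]$ be the space of piecewise polynomials of degree at most $\lceil\beta\rceil$ on $N$ equal subintervals, extended by zero outside $[-1,1]$. Let $\Pi$ be the orthogonal projection on $V$, and put
\[
g_\pm=\Psi\circ r_\pm,\qquad \bar g=\Pi(g_++g_-)/2,\qquad u=\Pi(g_+-g_-)/2 .
\]
We view $V^{\otimes k}$ as a subspace of $L^2([-1,1]^k)$.

\begin{lema}\label{tensor}
Assume A1-A3, $N\to\infty$ and $N^{2k+1}=O(n)$. One can compute in polynomial time $\hat g\in V$ and $\hat\Theta_1,\hat\Theta_2\in V^{\otimes k}$ with the following property. For all $r\in\mathcal H$, $N\le z\le N^k$, $H\in V^{\otimes k}$ and $i=1,2$,
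\[
\PP_r\big(\|\hat g-\bar g\|>C\sqrt{z/n}\big)\le e^{-z},\qquad
\PP_r\big(|\langle\hat\Theta_i-u^{\otimes k},H\rangle|>C\sqrt{z/n}\,\|H\|\big)\le e^{-z}.
\]
For $i=2$ the bound also holds conditionally on $\hat\Theta_1$.
\end{lema}

\subsection{Optimal rate: polynomial-time estimators}

Let $K$ be the least integer such that
\begin{equation}\label{defK}
K\ge k,\qquad K-k\ \text{is even},\qquad 4\beta(K-k+1)\ge k .
\end{equation}
One of $2k-2$ and $2k-1$ has these properties, so $K\le2k-1$. If $\beta\ge k/4$, then $K=k$.

\begin{teor}\label{poly}
Assume A1-A2.
\begin{itemize}
\item[i)] If $k\ge3$ and H($K$) holds, then no polynomial-time estimator satisfies $\mathcal R_n(\hat r)=O(n^{-\alpha})$ with $\alpha>\beta/(2k\beta+k/2)$.
\item[ii)] If A3 holds, some polynomial-time estimator satisfies $\mathcal R_n(\hat r)\le C\,n^{-\beta/(2k\beta+k/2)}$.
\end{itemize}
\end{teor}

The exponents in Theorems \ref{minimax} and \ref{poly} agree exactly when $k=2$. Part i) covers the restoration-estimation algorithm of \cite{FRR1,FRR2}, applied to \eqref{model}, with polynomially many iterations and restarts. It allows any polynomial-time choice of starting point, bandwidth and step sizes.

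The last theorem needs no conjecture. Let $\mathcal P_D$ be the set of square-integrable statistics which, for each value of $R$, are polynomials of degree at most $D$ in $B_{0:n}$. It contains all polynomials of degree at most $D$ in $Y_{0:n}$. More generally, it contains every square-integrable sum of arbitrary functions of at most $D$ observations each.

\begin{teor}\label{lowdeg}
Assume A1-A2 and fix $\gamma>0$. Let $N\to\infty$, $n\le N^{2k\beta+k/2-\gamma}$ and $D\le N^{\gamma/(5k)}$. Draw $\eps$ uniformly, and then the data from $\PP_\eps$. Uniformly over distinct $a,a'\in\{1,\dots,N\}$,
\[
\inf_{g\in\mathcal P_D}\E\big(g(Y_{0:n})-\eps_a\eps_{a'}\big)^2\ge1-o(1/N).
\]
\end{teor}

So such statistics do essentially no better than the constant $0$ at deciding whether the same regime lies on top in two given cells. In contrast, under A3, Theorem \ref{minimax} and Lemma \ref{decode} recover all but a vanishing fraction of the signs, up to a global flip, as soon as $n/N^{2k\beta+1}\to\infty$.

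\section{An example}

\subsection{Switching laws with prescribed index}

\begin{prop}\label{example}
For each $k\ge2$ there is a stationary Markov chain $\{S_t\}$ of order $2k+2$ on $\{\pm1\}$, with all transition probabilities positive, that has dependence index $k$ and satisfies A3.
\end{prop}

The chain of the last $2k+2$ regimes is then irreducible and aperiodic, so the results of Section 3 apply. For $\beta=2$, which corresponds to the smoothness assumed in \cite{FRR2}, the usual rate with observed regimes is $n^{-2/5}$. With hidden regimes we obtain:

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
 & $k=2$ & $k=3$ & $k=4$ & $k=8$\\ \hline
all estimators & $n^{-2/9}$ & $n^{-2/13}$ & $n^{-2/17}$ & $n^{-2/33}$\\
polynomial time (exponent optimal under H($k$) if $k\ge3$) & $n^{-2/9}$ & $n^{-4/27}$ & $n^{-1/9}$ & $n^{-1/18}$
\end{tabular}
\end{center}

In general, the two rates reach accuracy $\delta$ at sample sizes $\delta^{-2k-1/\beta}$ and $\delta^{-2k-k/(2\beta)}$. Their ratio $\delta^{-(k-2)/(2\beta)}$ is an arbitrarily high power of $1/\delta$ when $k$ is large.

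\subsection{Discussion, limitations and perspectives}

\paragraph{The full-rank condition.}
In \cite{FRR1,FRR2}, full rank serves to prove identifiability. In model \eqref{model} it also has a computational role. By Remark \ref{fullrank}, for equally likely regimes it ensures that the minimax rate is attained in polynomial time. The chains of Proposition \ref{example} with $k\ge3$ are singular. The functions remain estimable for them, but under H($K$) the best rate cannot be attained in polynomial time.

\paragraph{Uniformity.}
Our bounds concern the worst case over $\mathcal H$, and the hard functions change with $n$. They do not preclude faster convergence at one fixed pair of distinct functions. However, conditions I1 and I2 without margins do not keep the hard laws away. In the spirit of \cite{MR}, replace $A$ by $(1-n^{-2})A+n^{-2}I$, and give state $i$ the function $r^\eps_{f(i)}+i/n$. For large $n$ this model satisfies I1 and I2. The two chains can be coupled with failure probability at most $1/n$. Given the chain, the shifts cost at most $m^2/(2n)$ in Kullback-Leibler divergence. The law of $Y_{0:n}$ therefore moves by $O(n^{-1/2})$ in total variation.

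\paragraph{What is not proved.}
Hypothesis H($K$) is a conjecture, and Theorem \ref{lowdeg} does not by itself exclude all efficient algorithms. The lower bounds persist for larger function classes and when $A$ is unknown. The upper bounds use A3, the knowledge of $A$, and the fact that the functions vanish outside $[-1,1]$. We do not know whether these restrictions can be removed. Unequal regime probabilities and more than two distinct functions are not treated.

\section{The proofs}

\noindent{\bf Proof of Lemma \ref{channel}.}
For $\sigma=\pm1$ we have $e^{\sigma x}=\cosh(x)(1+\sigma\tanh x)$. Also $r^\eps_{S_t}(Y_{t-1})=S_t\eps_{J_t}\bar r(R_{t-1})$. Hence, given $X$, the density of $Y_{0:n}$ is
\[
\Phi(R_0)\prod_{t=1}^n\frac{\Phi(R_t-\bar r(R_{t-1}))+\Phi(R_t+\bar r(R_{t-1}))}{2}\,\big(1+\tau_t\eps_{J_t}S_tB_t\big).
\]
Summing over the signs gives the law of $R$, and dividing by it gives the conditional law of the signs. The density bound follows from $0\le\bar r\le1$. \cqd

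\noindent{\bf Proof of Lemma \ref{filter}.}
Take $\eta=1/(2+8\Lambda)$. We work in the Banach algebra of power series with norm $\|\sum g_\nu x^\nu\|=\sum|g_\nu|\eta^{|\nu|}$. The norm of a row vector of series is the sum of the norms of its entries. We have $b_t=\pi_tf$, where $\pi_1=\mu$ and
\[
\pi_{t+1}=\frac{\pi_t(I+x_tF)A}{1+x_t\pi_tf}=(\pi_t+x_tG_t)A,\qquad
G_t=\frac{\pi_tF-(\pi_tf)\pi_t}{1+x_t\pi_tf}.
\]
Since $\pi_t\one=1$ and $G_t\one=0$,
\[
\pi_{t+1}-\mu=\sum_{s=1}^tx_sG_s\,(A^{t+1-s}-\one\mu).
\]
Suppose that $\|\pi_s-\mu\|\le1$ for $s\le t$. Then $\|\pi_s\|\le2$, and $\|\pi_sf\|\le1$ because $\mu f=0$. So $1+x_s\pi_sf$ has an inverse of norm at most $2$, and $\|G_s\|\le8$. It follows that $\|\pi_{t+1}-\mu\|\le8\eta\Lambda\le1$. By induction, $\|b_t\|\le1$ for all $t$.

The numerator in \eqref{defb} is $\sum_T\E(S_T)x_{T\setminus\{t\}}$, whose terms have degree at least $k-1$. The denominator is $1$ plus terms of degree at least $k$. Thus $b_t$ differs from the numerator only in degrees at least $2k-1$. \cqd

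\noindent{\bf Proof of Lemma \ref{decode}.}
Draw $y_a$ uniformly in the middle third of $[(a-1)/N,a/N]$, and set $\hat\eps_a=\sgn\hat r_+(y_a)$, with $\sgn0=1$. Let $\sigma$ attain the minimum in $d=d(\hat r,r^\eps)$. If $\hat\eps_a\ne\sigma\eps_a$, then $|\hat r_+(y_a)-r^\eps_\sigma(y_a)|\ge\delta\phi(1/3)$. By Markov's inequality, given $\hat r$, the expected fraction of such $a$ is at most $\min(1,Cd^2/\delta^2)\le Cd/\delta$. Finally, $1-|\langle\hat\eps,\eps\rangle|/N$ is at most twice this fraction. \cqd

\noindent{\bf Proof of Lemma \ref{tensor}.}
The construction rests on the fact that $Y_{t+1}=e_{t+1}$ whenever $|Y_t|>1$.

\smallskip
\noindent\textbf{Step 1: a conditionally unbiased statistic.}
By A3 and stationarity, choose $2=t_1<\dots<t_k$ with $t_{j+1}-t_j\ge2$ and $\varrho=\E(S_{t_1}\cdots S_{t_k})\ne0$. Since $\Pi g_{S_t}=\bar g+S_tu$, the definition of $k$ gives
\begin{equation}\label{defM}
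M:=\E\bigotimes_{j=1}^k\Pi g_{S_{t_j}}=\bar g^{\otimes k}+\varrho\,u^{\otimes k}.
\end{equation}
Let $P(z)=\sum_{i=0}^{m-1}P_iz^i$ be the characteristic polynomial of $A$ divided by $z-1$. As $1$ is a simple eigenvalue, we may normalize it so that $P(1)=1$. Then $P(A)(A-I)=0$ and $P(A)\one=\one$, so $P(A)=\one\mu$.

Put $p=\PP(|e_1|>1)$, $I_t=\ind\{|Y_t|>1\}$ and $O_i=\{1,\dots,i+t_k\}\setminus\bigcup_j\{i+t_j-1,i+t_j\}$. For a time $w$ and $H\in V^{\otimes k}$ define
\[
\xi_w(H)=I_w\sum_{i=0}^{m-1}P_i\;H\big(Y_{w+i+t_1-1},\dots,Y_{w+i+t_k-1}\big)
\prod_{j=1}^k\frac{\psi(Y_{w+i+t_j})}{\Phi(Y_{w+i+t_j-1})}\prod_{t\in O_i}\frac{I_{w+t}}{p}.
\]
Suppose $I_w=1$ and consider the $i$-th term. If it is non-zero, each time in $w+O_i$ and each time $w+i+t_j-1$ comes just after an observation outside $[-1,1]$. So $Y_t=e_t$ at these times, and $Y_t=r_{S_t}(e_{t-1})+e_t$ at the times $t=w+i+t_j$. Conversely, if the term obtained by making these substitutions is non-zero, induction on time shows that the substitutions are correct. The term is therefore always equal to its substituted version.

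Let $\mathcal F_w=\sigma(X_{0:w},Y_{0:w})$. Integrating the substituted term over the noises gives $P_i\langle H,\bigotimes_jg_{S_{w+i+t_j}}\rangle$. Its expectation given $\mathcal F_w$ is $P_i\,(A^i\varphi)(X_w)$, where $\varphi(x)=\E(\langle H,\bigotimes_jg_{S_{t_j}}\rangle\mid X_0=x)$. Since $P(A)=\one\mu$,
\begin{equation}\label{unbiased}
\E(\xi_w(H)\mid\mathcal F_w)=I_w\langle H,M\rangle .
\end{equation}
The function $1/\Phi$ is bounded on $[-1,1]$, so the same substitution gives
\begin{equation}\label{varbound}
\E(\xi_w(H)^2\mid\mathcal F_w)\le C\|H\|^2,\qquad |\xi_w(H)|\le C\|H\|_\infty\le CN^{k/2}\|H\| .
\end{equation}

\noindent\textbf{Step 2: concentration.}
Let $\ell_0=m+t_k$ and $n'=\lfloor n/(2\ell_0)\rfloor$. The variable $\xi_w(H)$ is $\mathcal F_{w+\ell_0}$-measurable. Let $W_1=\{0,\ell_0,\dots,(n'-1)\ell_0\}$ and $W_2=W_1+n'\ell_0$. Define $\hat M_i\in V^{\otimes k}$ by
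\[
\langle\hat M_i,H\rangle=\sum_{w\in W_i}\xi_w(H)\Big/\sum_{w\in W_i}I_w,\qquad 0/0=0 .
\]
Since $\PP(I_w=1\mid\mathcal F_{w-1})\ge p$, the denominator exceeds $pn'/2$ except with probability $e^{-cn}$.

We apply Freedman's inequality \cite{Fr}. It states that a sum of martingale differences bounded by $b$, whose conditional variances add up to at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx))$. By \eqref{unbiased} and \eqref{varbound}, for any $z'\ge1$,
\[
|\langle\hat M_i-M,H\rangle|\le C\big(\sqrt{z'/n}+z'N^{k/2}/n\big)\|H\|
\]
except with probability $2e^{-z'}+e^{-cn}$. When $z'=O(N^k)$ we have $z'N^k=o(n)$, so the first term in the bound dominates.

The same construction with the single time $t_1=2$ gives estimators $\hat g_i$ of $\E\,\Pi g_{S_2}=\bar g$. The unit sphere of $V$ has a $1/2$-net of size $e^{CN}$. Taking for $z'$ a large multiple of $z\geq N$, we get $\|\hat g_i-\bar g\|\le C\sqrt{z/n}$ except with probability $e^{-z}/2$. On that event also $\|\hat g_i^{\otimes k}-\bar g^{\otimes k}\|\le C\sqrt{z/n}$. By \eqref{defM}, the lemma holds with
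\[
\hat g=\hat g_1,\qquad \hat\Theta_i=(\hat M_i-\hat g_i^{\otimes k})/\varrho .
\]
For $i=2$, the argument is valid conditionally on $\mathcal F_{n'\ell_0}$, and $\hat\Theta_1$ is measurable with respect to this $\sigma$-algebra. \cqd

\noindent{\bf Proof of Theorem \ref{minimax}.}

\noindent\textbf{Part i).}
Take $N=\lceil C_1n^{1/(2k\beta+1)}\rceil$ in \eqref{family}, with $C_1$ a large constant. Let $\mathbb Q$ be the law of the data under which $R$ is as in Lemma \ref{channel} and the signs are fair and independent. A sign with mean $x$ is at divergence at most $x^2$ from a fair sign. By \eqref{predict} and the chain rule,
\[
\mathrm{KL}(\PP_\eps\|\mathbb Q)\le\sum_{t=1}^n\E_\eps\big(\tau_t^2b_t(x)^2\big).
\]
Let $\Omega=\{\max_t\tau_t\le\eta\}$. By Lemma \ref{channel}, $\PP(\Omega^c)\le Cne^{-c/\delta^2}$ and $\|\tau_s\|_{L^{2k}}\le C\delta$. If $|\nu|\ge k-1$, we keep $k-1$ factors of $(\tau/\eta)^\nu$ and bound the others by $1$ on $\Omega$. H\"older's inequality then gives $\|\tau_t(\tau/\eta)^\nu\ind_\Omega\|_{L^2}\le C\delta^k$. By Lemma \ref{filter} and Minkowski's inequality, $\|\tau_tb_t(x)\ind_\Omega\|_{L^2}\le C\delta^k$. As $|\tau_tb_t|\le1$ everywhere,
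\[
\mathrm{KL}(\PP_\eps\|\mathbb Q)\le Cn\delta^{2k}+Cn^2e^{-c/\delta^2}\le N/20
\]
once $C_1$ is large enough.

Draw $\eps$ uniformly, and let $\hat\eps$ be given by Lemma \ref{decode}. If the data have law $\mathbb Q$ independently of $\eps$, Hoeffding's inequality bounds the probability of $\{|\langle\hat\eps,\eps\rangle|\ge N/2\}$ by $2e^{-N/8}$. By the data processing inequality, its probability when the data have law $\PP_\eps$ is at most
\[
\frac{N/20+\log2}{N/8-\log2}\le\frac12 .
\]
Lemma \ref{decode} now gives $C\mathcal R_n(\hat r)/\delta\ge1/4$, which proves i).

\smallskip
\noindent\textbf{Part ii).}
Given $\hat u\in V$, clip $\hat g\pm\hat u$ to $[\Psi(-L),\Psi(L)]$ and apply $\Psi^{-1}$. This defines $\hat r_\pm$ on $[-1,1]$. The functions $g_\pm$ have bounded $\beta$-H\"older norm, so $\|g_\pm-\Pi g_\pm\|\le CN^{-\beta}$. The map $\Psi^{-1}$ is Lipschitz on the clipping interval. Hence the loss is bounded by a constant, and
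\begin{equation}\label{plugin}
d(\hat r,r)\le C\big(N^{-\beta}+\|\hat g-\bar g\|+\min_\pm\|\hat u\pm u\|\big).
\end{equation}

Let $\|\Theta\|_*$ be the supremum of $|\langle\Theta,v_1\otimes\dots\otimes v_k\rangle|$ over unit vectors $v_j\in V$. It is at most twice the maximum over a product of $1/(2k)$-nets, which has $e^{CN}$ elements. Put $E_i=\hat\Theta_i-u^{\otimes k}$. Lemma \ref{tensor}, with $z$ a large multiple of $N$, shows that except with probability $Ce^{-N}$,
\begin{equation}\label{inj}
\max\big(\|\hat g-\bar g\|,\ \|E_1\|_*,\ \|E_2\|_*\big)\le\zeta:=C\sqrt{N/n}.
\end{equation}

Let $\hat u$ minimize $\|\hat\Theta_1-v^{\otimes k}\|_*$ over $v\in V$. On \eqref{inj}, the tensor $\Xi=\hat u^{\otimes k}-u^{\otimes k}$ satisfies $\|\Xi\|_*\le2\zeta$. It has at most $2^k$ coordinates in an orthonormal basis of the span of $u$ and $\hat u$, so $\|\Xi\|^2\le2^{k+2}\zeta^2$. Put $x=(\|u\|^2+\|\hat u\|^2)/2$ and $y=|\langle u,\hat u\rangle|\le x$. Then
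\[
\|\Xi\|^2=\|u\|^{2k}+\|\hat u\|^{2k}-2\langle u,\hat u\rangle^k\ge2(x^k-y^k)\ge2(x-y)^k=2^{1-k}\min_\pm\|\hat u\pm u\|^{2k}.
\]
By \eqref{plugin}, $\mathcal R_n(\hat r)\le C(N^{-\beta}+(N/n)^{1/(2k)})$. Take $N=\lceil n^{1/(2k\beta+1)}\rceil$. Since $\beta\ge1$, this choice satisfies $N^{2k+1}=O(n)$. \cqd

\noindent{\bf Proof of Theorem \ref{poly}.}

\noindent\textbf{Part i).}
Suppose that such an estimator exists. Choose $\gamma\in(0,1/3)$ with $\alpha(2k\beta+k/2-3\gamma)>\beta$. Given $N$, take $\delta$ as in \eqref{family}, $n=\lfloor N^{2k\beta+k/2-3\gamma}\rfloor$ and $\ell=\lceil\log^2n\rceil$. Then
\begin{equation}\label{choice}
\mathcal R_n(\hat r)=o(\delta),\qquad n\delta^{2k}\le N^{k/2-3\gamma}.
\end{equation}
Let $\mathcal Z$ be the tensor in H($K$). We shall compute from it, in polynomial time, a trajectory whose law is within $o(1)$ of $\PP_\eps$ in total variation, uniformly over all $\eps$ with $\eps_1=1$. Applying $\hat r$ and Lemma \ref{decode} to this trajectory gives $|\langle\hat\eps,\eps\rangle|\ge N/2$ with overall probability at least $1/2-o(1)$. This contradicts H($K$). From now on, fix $\eps$ with $\eps_1=1$.

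\smallskip
\noindent\textbf{Step 1: tensors of orders $k,\dots,K$.}
We use three operations.
\begin{itemize}
\item Gaussian cloning, as in \cite{BBH}. Let $Z\sim\mathcal N(\theta,1)$, and let $\xi_1,\dots,\xi_M$ be fresh standard Gaussians with average $\bar\xi$. The variables $Z/\sqrt M+\xi_i-\bar\xi$ are i.i.d.\ $\mathcal N(\theta/\sqrt M,1)$.
\item The partial trace, as in \cite{HSSS}. Set the last two indices equal, sum over them and divide by $\sqrt N$. This turns the signal $\lambda\eps^{\otimes j}$ into $\sqrt N\lambda\eps^{\otimes(j-2)}$, and the noise remains i.i.d.\ standard.
\item Fixing the last index at $1$. As $\eps_1=1$, this turns $\lambda\eps^{\otimes j}$ into $\lambda\eps^{\otimes(j-1)}$.
\end{itemize}
Clone $\mathcal Z$ into $K$ independent copies. For $k\le j\le K$, bring the $j$-th copy to order $j$ by partial traces, followed by the third operation if $K-j$ is odd. We obtain independent tensors $\lambda_j\eps^{\otimes j}+\mathcal W^{(j)}$, with known $\lambda_j\le1$. The quantity $K\lambda_j^2N^j$ equals $N^{j/2-2\gamma}$ if $K-j$ is even, and $N^{(j-1)/2-2\gamma}$ otherwise. Since $K-k$ is even, in both cases
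\[
\lambda_j^2N^j\ge N^{k/2-2\gamma}/K .
\]

Clone each entry of the tensor of order $j$ into $M_j=\lceil\ell^{K+1}(1+nN^{-j})\rceil$ copies, and keep their signs. We call these signs \emph{coins}. They are independent. Each \emph{address} $(a_1,\dots,a_j)\in\{1,\dots,N\}^j$ holds $M_j$ coins with mean $\theta_j\eps_{a_1}\cdots\eps_{a_j}$, where
\[
\theta_j=\PP\big(|e_1|\le\lambda_j/\sqrt{M_j}\big)\ge c\lambda_j/\sqrt{M_j}
\]
is known. From \eqref{choice} and $\delta^2N\le1$,
\begin{equation}\label{strong}
\frac{\delta^{2j}}{\theta_j^2}\le C\ell^{K+1}\,\frac{\delta^{2j}(N^j+n)}{\lambda_j^2N^j}\le C\ell^{K+1}N^{-\gamma}.
\end{equation}

\noindent\textbf{Step 2: the moduli.}
Simulate $R$, whose law does not depend on $\eps$. This determines all $\tau_t$ and $J_t$. Let $\mathcal S_t$ be the family of sets $T\subset\{1,\dots,n\}$ with
\[
\max T=t,\qquad \min T>t-\ell,\qquad k\le|T|\le K .
\]
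There are at most $\ell^{K-1}$ possible shapes $T-t$. Call $T$ \emph{active} if $J_s\ne0$ for all $s\in T$; its address is then $(J_s)_{s\in T}$. Let $\Omega'$ be the event that $\max_tR_t\le\ell$ and that, for each $j$, no address of length $j$ belongs to more than $M_j$ active sets of $\bigcup_t\mathcal S_t$.

We claim that $\PP(\Omega')\to1$. The condition on $\max_tR_t$ is handled by the density bound in Lemma \ref{channel}. For the other one, fix an address of length $j$, a shape of size $j$, and a residue of $t$ modulo $\ell$. The corresponding sets lie in successive disjoint time intervals. By the density bound, each has the given address with conditional probability at most $(C/N)^j$, given the addresses of the earlier ones. The number $\chi$ of those that do so satisfies $\E e^{\chi}\le\exp(CnN^{-j})$. Hence
\[
\PP\big(\chi>\ell(1+nN^{-j})\big)\le e^{-\ell}.
\]
There are at most $\ell^K$ pairs of a shape and a residue, and polynomially many addresses. A union bound proves the claim. Outside $\Omega'$ we return an arbitrary trajectory.

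\smallskip
\noindent\textbf{Step 3: the signs.}
On $\Omega'$, draw a fair sign $B_0$, and then generate $B_1,\dots,B_n$ in turn. At time $t$, select at most one set of $\mathcal S_t$, each with probability $\ell^{-K}$. If no set is selected, or the selected set is not active, let $B_t$ be fair. Otherwise let $T$ be the selected set. Let $B_t$ be the product of an unused coin at the address of $T$ and a fresh sign with mean
\begin{equation}\label{bias}
\ell^K\,\theta_{|T|}^{-1}\,\E(S_T)\,\tau_T\,B_{T\setminus\{t\}} .
\end{equation}
An unused coin exists by the definition of $\Omega'$. The number \eqref{bias} can be computed without $\eps$. Since $\tau_s\le\ell\delta$, its modulus is at most $\ell^{2K}\delta^{|T|}/\theta_{|T|}$, which tends to $0$ by \eqref{strong}. So the step is well defined. We return $Y_t=B_tR_t$. The whole procedure takes polynomial time.

Unused coins are independent of the past of the procedure, and inactive sets have $\tau_T=0$. Therefore, given $R$ and $B_{0:t-1}$, the simulated sign $B_t$ has mean
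\[
\tilde m_t=\tau_t\eps_{J_t}\sum_{T\in\mathcal S_t}\E(S_T)\,x_{T\setminus\{t\}},\qquad x_s=\tau_s\eps_{J_s}B_s .
\]

\noindent\textbf{Step 4: comparison with the model.}
By \eqref{predict}, the corresponding mean under $\PP_\eps$ is $m_t=\tau_t\eps_{J_t}b_t(x)$. On $\Omega'$ we have $\|x\|_\infty\le\ell\delta\le\eta$. By Lemma \ref{filter}, the terms of $b_t$ of degree at least $K$ add up to at most $(\ell\delta/\eta)^K$ in modulus. As $K-1\le2k-2$, the other terms are the $\E(S_T)x_{T\setminus\{t\}}$ with $\max T=t$ and $k\le|T|\le K$.

Suppose that such a set $T$ is not in $\mathcal S_t$. Then a gap of length at least $\ell/K$ splits it into non-empty parts $T_1$ and $T_2$. Since $|T|<2k$, one part has fewer than $k$ elements. So $\E S_T=\mathrm{Cov}(S_{T_1},S_{T_2})$, which is $O(e^{-c\ell})$ by \eqref{mix}. There are at most $n^K$ such sets, and $n^Ke^{-c\ell}$ is smaller than any power of $1/n$. We conclude that
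\[
|m_t-\tilde m_t|\le C(\ell\delta)^{K+1},\qquad |m_t|,\,|\tilde m_t|\le1/2 .
\]
The divergence between signs with means $m_t$ and $\tilde m_t$ is at most $(m_t-\tilde m_t)^2/(1-\tilde m_t^2)$. By the chain rule and \eqref{choice}, the divergence between the two conditional laws of $B_{0:n}$, given any $R$ in $\Omega'$, is at most
\[
Cn(\ell\delta)^{2K+2}\le C\ell^{2K+2}N^{k/2-3\gamma-2\beta(K-k+1)}.
\]
This tends to $0$ by \eqref{defK}. Pinsker's inequality and $\PP(\Omega')\to1$ finish the proof of i).

\smallskip
\noindent\textbf{Part ii).}
We use tensor unfolding \cite{MRi}. Take $N=\lceil n^{1/(2k\beta+k/2)}\rceil$, so that $N^{2k+1}=O(n)$. Regard each element of $V^{\otimes k}$ as a linear map from $V^{\otimes(k-1)}$ to $V$, and put
\[
G=\tfrac12\big(\hat\Theta_1\hat\Theta_2^\top+\hat\Theta_2\hat\Theta_1^\top\big).
\]
Let $\lambda$ be the largest eigenvalue of $G$, and $v$ a corresponding unit eigenvector. Set $\hat u=\max(\lambda,0)^{1/(2k)}v$, and define $\hat r$ as in \eqref{plugin}.

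Lemma \ref{tensor}, with nets of size $e^{CN^{k-1}}$, gives $\|E_1\|_{\rm op}\le C\sqrt{N^{k-1}/n}$. Next, $\langle v_1,E_1E_2^\top v_2\rangle=\langle E_2,v_2\otimes E_1^\top v_1\rangle$. So the conditional form of the lemma, with nets of size $e^{CN}$, gives
\[
\|E_1E_2^\top\|_{\rm op}\le C\|E_1\|_{\rm op}\sqrt{N/n}\le\omega:=CN^{k/2}/n .
\]
These bounds and \eqref{inj} hold except with probability $Ce^{-N}$.

Put $U=\|u\|^{k-1}u$ and $\hat U=\|\hat u\|^{k-1}\hat u$. The loss does not depend on the sign of $v$, so assume $\langle\hat U,U\rangle\ge0$. We have $u^{\otimes k}(u^{\otimes k})^\top=UU^\top$ and $\|E_i(u^{\otimes k})^\top\|_{\rm op}\le\zeta\|U\|$. Hence
\[
\|G-UU^\top\|_{\rm op}\le\Delta:=2\zeta\|U\|+\omega .
\]
By Weyl's inequality, $\lambda\ge-\Delta$ and the other eigenvalues of $G$ lie in $[-\Delta,\Delta]$. Thus $\|G-\hat U\hat U^\top\|_{\rm op}\le\Delta$.

Let $x=\|\hat U-U\|$ and $y=\|\hat U+U\|\ge\max(x,\|U\|)$. The matrix $\hat U\hat U^\top-UU^\top$ is the symmetric part of $(\hat U-U)(\hat U+U)^\top$, so its operator norm is at least $xy/2$. Therefore $xy\le4\Delta$. This gives $x^2\le8\zeta x+4\omega$, and so $x\le8\zeta+2\sqrt\omega\le C\sqrt\omega$. Finally,
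\begin{align*}
\langle\hat U-U,\hat u-u\rangle
&=\tfrac12\big(\|\hat u\|^{k-1}+\|u\|^{k-1}\big)\|\hat u-u\|^2+\tfrac12\big(\|\hat u\|^{k-1}-\|u\|^{k-1}\big)\big(\|\hat u\|^2-\|u\|^2\big)\\
&\ge2^{1-k}\|\hat u-u\|^{k+1}.
\end{align*}
Hence $\|\hat u-u\|\le2x^{1/k}\le C(N^{k/2}/n)^{1/(2k)}\le CN^{-\beta}$, and \eqref{plugin} proves ii). \cqd

\noindent{\bf Proof of Theorem \ref{lowdeg}.}
We follow the cumulant method of Schramm and Wein \cite{SW}, in the dual form used by Sohn and Wein \cite{SoW}.

\smallskip
\noindent\textbf{Step 1: reduction to cumulants.}
By Lemma \ref{channel}, $(R,B_0)$, $\eps$ and $X$ are independent. Write $\E'$ for the expectation given $(R,B_0)$. Put $\chi=\eps_a\eps_{a'}$ and $Z_t=\eps_{J_t}S_t$. For $T\subset\{1,\dots,n\}$, let $\kappa(T)$ be the joint cumulant of $\chi$ and $(Z_t)_{t\in T}$ under $\E'$. The moment-cumulant relation gives
\[
\E'(\chi Z_U)=\sum_{T\subset U}\kappa(T)\,\E'Z_{U\setminus T}.
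\]
Let $h_t=\tau_t(B_t-\tau_tZ_t)/(1-\tau_t^2)$. Given $(R,B_0,\eps,X)$, the $h_t$ are independent and centred. They have variances $v_t=\tau_t^2/(1-\tau_t^2)$, and $h_tB_t$ has mean $\tau_t$. Put $h=\sum_{|T|\le D}\kappa(T)h_T$. For $|U|\le D$,
\[
\E'(hB_U)=\tau_U\sum_{T\subset U}\kappa(T)\,\E'Z_{U\setminus T}=\E'(\chi B_U).
\]
So $\E(g\chi)=\E(gh)$ for every $g\in\mathcal P_D$, and
\begin{equation}\label{dual}
\E(g-\chi)^2\ge1-\E h^2,\qquad \E h^2=\sum_{|T|\le D}\E\big(\kappa(T)^2v_T\big).
\end{equation}

\noindent\textbf{Step 2: moments of the regimes.}
We claim that, for $i\geq1$,
\begin{equation}\label{moments}
\sum_{U\subset\{1,\dots,n\},\ |U|=i}|\E S_U|\le C^in^{i/k}.
\end{equation}
If $U$ has successive gaps $l_1,\dots,l_{i-1}$, then $\E S_U=\mu FA^{l_1}F\cdots A^{l_{i-1}}F\one$. Write each power as $\one\mu+(A^l-\one\mu)$ and expand. In each of the $2^{i-1}$ terms, the factors $\one\mu$ cut $U$ into runs, and the term is a product of one scalar for each run. A run with fewer than $k$ points contributes $0$, because expanding it again gives products of moments of orders between $1$ and $k-1$. So a non-zero term has at most $i/k$ runs. Summing over the first point of a run costs a factor $n$. Summing over a gap inside a run costs a factor $\Lambda$. This proves \eqref{moments}.

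\smallskip
\noindent\textbf{Step 3: summation.}
Let $|T|=j$. Expand $\kappa(T)$ in products of moments, over the partitions of its $j+1$ arguments. The coefficients are at most $j!$ in modulus, and each moment factors into a moment of $\eps$ and a moment of $S$. This has two consequences.

First, $\kappa(T)^2v_T=0$ unless all $J_t$, $t\in T$, are non-zero and every value occurs an even number of times in the list $(a,a',(J_t)_{t\in T})$. This forces $j$ to be even and at least $2$. It leaves at most $j^jN^{j/2-1}$ possible values of $(J_t)_{t\in T}$, as one sees by choosing a position for $a$, a position for $a'$, and a pairing of the other positions. Moreover, $v_t=\sinh^2(\bar r(R_{t-1})R_t)\le\delta^2\sinh^2R_t$. Using the density bound of Lemma \ref{channel} successively at the at most $2j$ times involved, we get, for each such value $(a_t)_{t\in T}$,
\[
\E\big(v_T\,\ind\{J_t=a_t\ \text{for all}\ t\in T\}\big)\le(C\delta^2/N)^j .
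\]

Second, $|\kappa(T)|$ is at most the deterministic quantity
\[
\bar\kappa(T)=(j+1)!\sum_{\pi}\prod_{U\in\pi}|\E S_U|,
\]
where $\pi$ runs over the partitions of $T$. We have $\bar\kappa(T)\le(j+1)!\,j^j$. Applying \eqref{moments} to each block, and summing over the at most $2^j$ lists of block sizes, gives $\sum_{|T|=j}\bar\kappa(T)\le(j+1)!\,C^jn^{j/k}$. Hence $\sum_{|T|=j}\bar\kappa(T)^2\le(Cj^3)^jn^{j/k}$.

Combining these bounds,
\[
\E h^2\le\frac1N\sum_{2\le j\le D}\big(Cj^4\delta^2n^{1/k}N^{-1/2}\big)^j
\le\frac1N\sum_{j\ge2}\big(CD^4N^{-\gamma/k}\big)^j=o(1/N).
\]
The theorem follows from \eqref{dual}. \cqd

\noindent{\bf Proof of Proposition \ref{example}.}
Let $q=2k+3$, and consider the pattern of length $q$
\[
(+,+,-,*,-,*,\dots,-,*,-),
\]
in which each of the $k$ stars may be either sign. In a match, two consecutive $+$ occur only at the start, and the last symbol is $-$. So two matches cannot overlap.

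For $s\in\{\pm1\}^{\mathbb Z}$, let $h_t(s)$ be the product of the $k$ starred symbols if the window $s_{t:t+q-1}$ matches the pattern, and $0$ otherwise. Let $\E_0$ be the expectation for independent fair signs. For a finite interval $J$ define
\[
p_J(s_J)=\E_0\Big(\prod_t\big(1+\tfrac12h_t\big)\Bigm| s_J\Big),
\]
where $s_J$ here denotes the restriction of $s$ to $J$. The product is over any finite set of $t$ that includes all windows meeting $J$. When it is expanded, only families of disjoint windows contribute. A family containing a window that misses $J$ contributes $0$. So the choice of the finite set is immaterial. The $p_J$ are therefore positive, consistent and shift-invariant probability densities with respect to fair signs, and they define a stationary process $S$.

For a non-empty finite set $T$, we have
\[
\E S_T=\sum_{\mathcal A}2^{-|\mathcal A|}\,\E_0\Big(\prod_{i\in T}s_i\prod_{t\in\mathcal A}h_t\Big),
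\]
where $\mathcal A$ runs over the families of disjoint windows. The empty family contributes $0$. Flipping one starred symbol shows that any other term vanishes unless $T$ contains all the stars of $\mathcal A$. Hence $\E S_T=0$ if $|T|<k$. If $T$ is the set of stars of one window, then $\E S_T=2^{-k-4}$. So the index is $k$, and A3 holds because the stars are two steps apart.

Finally, for $b-a\ge2q$, the windows sticking out of $[a,b]$ on the left and on the right are integrated separately. This gives
\[
p_{[a,b]}=p^-(s_{a:a+q-2})\prod_{t=a}^{b-q+1}\big(1+\tfrac12h_t\big)\;p^+(s_{b-q+2:b})
\]
for two fixed positive functions $p^\pm$. Thus $p_{[a,b+1]}/p_{[a,b]}$ is a fixed positive function of $s_{b-q+2:b+1}$. So $S$ is a Markov chain of order $q-1=2k+2$ with positive transition probabilities. \cqd

\end{document}
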